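\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf A short convergence proof of the greedy randomized block Kaczmarz method for matrix equation $AXB=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract}

\medskip
Wang, Liu and Qu proved that the greedy randomized block Kaczmarz method (ME-GRBK) converges in expectation to the least-norm solution of a consistent matrix equation $AXB=C$. We derive their theorem, with the same convergence factors, from one expansion of a square and the fact that a maximum is at least a mean. A step lowers the squared distance to every solution by the same amount, so the expansion which measures the progress also identifies the limit. No vectorization, separate range-space argument or computation of an expectation is needed. The estimate holds for every run and every initial matrix, and it includes the relaxation and deterministic versions. The convergence of the cyclic method (ME-BK) follows in a few more lines.

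\medskip
\noindent{\it Key words:} Greedy randomized block Kaczmarz method; Matrix equation; Nearest solution\\
\noindent{\it AMS subject classification:} 15A24; 65F10\par}

\section{Introduction}

Large linear matrix equations arise in image restoration and control, and row-action methods solve them by using one row of a coefficient matrix in each update. For $A\in\mathbb{R}^{m\times p}$, $B\in\mathbb{R}^{q\times n}$ and $C\in\mathbb{R}^{m\times n}$, this paper is concerned with such methods for
\begin{equation}\label{eq}
AXB=C.\tag{1.1}
\end{equation}

The Kaczmarz method \cite{K} for $Ax=b$ visits the rows cyclically. Strohmer and Vershynin \cite{SV} sampled them at random and obtained a linear rate in expectation. Bai and Wu \cite{BW1,BW2} restricted the sampling to rows with large weighted residual, and Du and Gao \cite{DG} estimated the rate when the largest one is always taken.

For \eqref{eq}, entrywise greedy methods were studied in \cite{WLZ} and a randomized block method (ME-RBK) in \cite{XBL}. Wang, Liu and Qu \cite{WLQ} introduced the greedy block method ME-GRBK. Their main result \cite[Theorem 4.2]{WLQ} is its linear convergence in expectation to $A^+CB^+$. They also treat a relaxation version ME-RGRBK, a deterministic version ME-MWRBK and the cyclic method ME-BK (Theorems 4.5, 4.8 and 3.3). The revised paper \cite{WLQH} again states convergence in expectation; our numbering and comparisons refer to \cite{WLQ}.

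The proof of \cite[Theorem 4.2]{WLQ} has five parts: (i) an expansion of the squared error; (ii) a lower bound for the greedy threshold; (iii) the computation of a conditional expectation; (iv) an induction showing that the vectorized error stays in the range of $B\otimes A^T$; and (v) a quoted singular value inequality on that range. The closest simpler argument known to us is that of Su, Han, Zeng and Xie \cite[Theorem 2.2 and Remark 2.4]{SHZX} for $Ax=b$. They observed that (iii) is unnecessary because every admissible row makes enough progress, and we use their observation. Their proof keeps (i), (ii), (iv) and (v). The contributions of the present paper are the following.
\begin{itemize}
\item We prove the theorem from (i) and (ii). The square is expanded about an arbitrary solution instead of the intended limit. This one identity shows that the error equals $A^+R^kB^+$, where $R^k$ is the residual, and so it also does the work of (iv) and (v). The whole proof is Lemma \ref{lem} and the two displays \eqref{mean} and \eqref{chain}.
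\item The same lines cover the three greedy methods at once, for every run and every initial matrix. The lemma also gives the theorem on ME-BK, without the compactness and subsequence argument of \cite{WLQ,WLQH}.
\item The multistep bound of \cite{WLQ} compares an expectation with a product of random factors. We prove it both run by run and with expectations on both sides, and we show that the mixed form printed there can fail.
\end{itemize}

The underlying facts are classical, and what is gained is economy. The formula for the nearest solution is due to Penrose \cite{P}. A Fej\'er monotone sequence with respect to an affine subspace is known to have constant projection onto it \cite[Proposition 5.9]{BC}. Leventhal and Lewis \cite{LL} combined descent with Hoffman's error bound to estimate the distance to a solution set. None of these results is assumed below.

Section 2 contains the notation and the lemma. Sections 3 and 4, which are independent of each other, treat the cyclic and the greedy methods. Section 5 gives the example on the multistep bound, and Section 6 concludes.

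\section{Notations and preliminaries}

We write $M_{i,:}$, $M^+$, $\|M\|_2$ and $\|M\|_F$ for the $i$-th row, the Moore--Penrose inverse, the spectral norm and the Frobenius norm of $M$. The smallest nonzero singular value is $\sigma_{\min}(M)=1/\|M^+\|_2$, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The symbol $E_k$ denotes expectation given the row indices $i_0,\dots,i_{k-1}$.

Throughout, \eqref{eq} is consistent and $0<\alpha<2/\|B\|_2^2$. As the methods require, $B\ne0$ and $A$ has no zero row. Put
\[
c=2\alpha-\alpha^2\|B\|_2^2,\qquad
\mu=c\,\sigma_{\min}^2(A)\,\sigma_{\min}^2(B),\qquad
\rho=1-\frac{\mu}{\|A\|_F^2}.
\]
Since $0<c\|B\|_2^2\le1$, we have $0\le\rho<1$. All the methods use the update
\begin{equation}\label{step}
X^{k+1}=X^k+\frac{\alpha}{\|A_{i_k,:}\|_2^2}A_{i_k,:}^TR^k_{i_k,:}B^T,\qquad R^k=C-AX^kB,\tag{2.1}
\end{equation}
and differ only in the choice of $i_k$.

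The solutions of \eqref{eq} form an affine space, so every matrix $X$ has a unique nearest solution $P(X)$ in the Frobenius norm. The least-norm solution is $X_*=P(0)$. Let
\[
X_*^0=P(X^0),\qquad e_k=\|X^k-X_*^0\|_F^2,\qquad
w_i^k=\frac{\|R^k_{i,:}\|_2^2}{\|A_{i,:}\|_2^2}.
\]

\begin{lemma}\label{lem}
For every $X^0$ and every choice of the indices in \eqref{step},
\begin{align}
&e_k-e_{k+1}\ge c\,w^k_{i_k},\label{descent}\tag{2.2}\\
&X_*^0-X^k=A^+R^kB^+.\label{error}\tag{2.3}
\end{align}
If $X^0$ has the form $A^TYB^T$, then $X_*^0=X_*=A^+CB^+$.
\end{lemma}

\begin{proof}
Let $X$ be any matrix, $R=C-AXB$ and $D=A^TYB^T$ with $Y\in\mathbb{R}^{m\times n}$. Every solution $Z$ satisfies $A(Z-X)B=R$, hence $\langle D,Z-X\rangle=\langle Y,R\rangle$ and
\begin{equation}\label{square}
\|X+D-Z\|_F^2=\|X-Z\|_F^2-2\langle Y,R\rangle+\|D\|_F^2.\tag{2.4}
\end{equation}
The last two terms do not depend on $Z$. Therefore $P(X+D)=P(X)$. We make three choices of $D$.

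(a) Let $X=X^k$ and $i=i_k$. Let $Y_{i,:}=\alpha R^k_{i,:}/\|A_{i,:}\|_2^2$, the other rows of $Y$ being zero. Then $X+D=X^{k+1}$, so all iterates have the same nearest solution $X_*^0$. Moreover $\langle Y,R\rangle=\alpha w_i^k$ and $\|D\|_F^2\le\|A_{i,:}\|_2^2\|Y_{i,:}\|_2^2\|B\|_2^2=\alpha^2\|B\|_2^2w_i^k$, so \eqref{square} gives \eqref{descent}.

(b) Let $D=A^+RB^+=A^T\big[(AA^T)^+R(B^TB)^+\big]B^T$. From $R=A(Z-X)B$ we get $ADB=R$. Thus $X+D$ is itself a solution, and $P(X)=X+A^+RB^+$. For $X=X^k$ this is \eqref{error}, and for $X=0$ it is $X_*=A^+CB^+$.

(c) If $X^0=A^TYB^T$, then $X=0$ and $D=X^0$ give $P(X^0)=P(0)$.
\end{proof}

\section{The convergence of the cyclic method ME-BK}

The ME-BK method is \eqref{step} with $i_k=(k\bmod m)+1$. The following is \cite[Theorem 3.3]{WLQ}. The use of vanishing steps in its proof is familiar from the theory of cyclic projections \cite{H}.

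\begin{theorem}
From any $X^0$, the ME-BK iterates tend to $X_*^0=A^+CB^++X^0-A^+AX^0BB^+$.
\end{theorem}

\begin{proof}
Summing \eqref{descent} gives $c\sum_kw^k_{i_k}\le e_0$. Hence $R^k_{i_k,:}\to0$, and $R^{k+1}-R^k\to0$ by \eqref{step}. Fix a row $i$. For each $k$ there is an $l$ with $k\le l<k+m$ and $i_l=i$, so
\[
R^k_{i,:}=R^l_{i_l,:}+(R^k-R^l)_{i,:}\to0\qquad(k\to\infty).
\]
Thus $R^k\to0$, and \eqref{error} gives $X^k\to X_*^0$. The formula for $X_*^0$ is \eqref{error} with $k=0$.
\end{proof}

\section{ME-GRBK method and its two variants}

The three greedy methods of \cite{WLQ} can be written as one algorithm. ME-GRBK is the case $\theta=\frac12$, and ME-RGRBK is the case $0<\theta<1$. Both draw $i\in\mathcal H_k$ with probability proportional to $\|R^k_{i,:}\|_2^2$. ME-MWRBK is the case $\theta=1$, with any choice in $\mathcal H_k$.

\begin{algorithm}[H]
\caption{Greedy block Kaczmarz methods \cite{WLQ}}\label{alg}
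\begin{algorithmic}[1]
\Require $X^0\in\mathbb{R}^{p\times q}$ and $\theta\in[0,1]$
\For{$k=0,1,2,\dots$, as long as $R^k\ne0$,}
\State Set $\tau_k=\theta\max_iw_i^k+(1-\theta)\|R^k\|_F^2/\|A\|_F^2$
\State Pick $i_k$ from $\mathcal H_k=\{i\mid w_i^k\ge\tau_k\}$
\State Form $X^{k+1}$ by \eqref{step}
\EndFor
\end{algorithmic}
\end{algorithm}

For $R^k\neq0$ define
\[
\Omega_k=\{i\mid R^k_{i,:}=0\},\quad
\gamma_k=\sum_{i\notin\Omega_k}\|A_{i,:}\|_2^2,\quad
\rho_{k,\theta}=1-\mu\Big(\frac{\theta}{\gamma_k}+\frac{1-\theta}{\|A\|_F^2}\Big).
\]
If $R^k=0$, then $X^k=X_*^0$ by \eqref{error}, and we put $X^l=X^k$ and $\rho_{l,\theta}=0$ for $l\ge k$.

\begin{remark}
As in \cite{BW1,SHZX}, a maximum is at least a weighted mean:
\begin{equation}\label{mean}
\|R^k\|_F^2=\sum_{i\notin\Omega_k}\|A_{i,:}\|_2^2\,w_i^k\le\gamma_k\max_iw_i^k.\tag{4.1}
\end{equation}
Since $\gamma_k\le\|A\|_F^2$, it follows that $\tau_k\le\max_iw_i^k$, so $\mathcal H_k$ is not empty.
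\end{remark}

\begin{theorem}\label{main}
For every $X^0$, every $\theta\in[0,1]$ and every choice of the indices $i_k\in\mathcal H_k$, Algorithm \ref{alg} satisfies
\begin{equation}\label{rate}
e_{k+1}\le\rho_{k,\theta}\,e_k,\qquad
e_{k+1}\le\Big(\prod_{l=0}^k\rho_{l,\theta}\Big)e_0\le\rho^{k+1}e_0\qquad(k\ge0).\tag{4.2}
\end{equation}
In particular $X^k\to X_*^0$. The limit is the least-norm solution $A^+CB^+$ when $X^0$ has the form $A^TYB^T$.
\end{theorem}

\begin{proof}
Suppose $R^k\ne0$, so that $e_k>0$. Taking norms in \eqref{error} gives $e_k\le\|A^+\|_2^2\|B^+\|_2^2\|R^k\|_F^2$, that is, $\mu e_k\le c\|R^k\|_F^2$. By \eqref{descent}, the choice of $i_k$ and \eqref{mean},
\begin{equation}\label{chain}
e_k-e_{k+1}\ge c\,\tau_k\ge c\Big(\frac{\theta}{\gamma_k}+\frac{1-\theta}{\|A\|_F^2}\Big)\|R^k\|_F^2\ge(1-\rho_{k,\theta})\,e_k.\tag{4.3}
\end{equation}
This is the first estimate, which is trivial if $R^k=0$. It forces $\rho_{k,\theta}\ge0$, while $\gamma_k\le\|A\|_F^2$ gives $\rho_{k,\theta}\le\rho$. Iterating yields the second estimate, and Lemma \ref{lem} identifies the limit.
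\end{proof}

\begin{remark}\label{compare}
Theorem \ref{main} contains Theorems 4.2, 4.5 and 4.8 of \cite{WLQ}, as a change of notation shows. The hypothesis there, that $\operatorname{vec}(X^0)$ lies in the range of $B\otimes A^T$, says exactly that $X^0=A^TYB^T$. Then $e_k=\|X^k-X_*\|_F^2$. The constants there are
\begin{align*}
&\kappa=\kappa_{F,2}(B^T\otimes A)=\frac{\|A\|_F\|B\|_F}{\sigma_{\min}(A)\sigma_{\min}(B)},\\
&\phi_k=\frac{\theta\|A\|_F^2\|B\|_F^2}{\gamma_k}+(1-\theta)\|B\|_F^2,
\end{align*}
with $\phi_k$ written $\varphi_k$ when $\theta=\frac12$. Their factors are therefore $1-c\|B\|_F^2/\kappa^2=\rho$ for the first step and $1-c\phi_k/\kappa^2=\rho_{k,\theta}$ afterwards. Since $e_k$ and $\rho_{k,\theta}$ are determined by $i_0,\dots,i_{k-1}$, \eqref{rate} implies
\begin{align}
&E[e_1]\le\rho\,e_0,\qquad E_k[e_{k+1}]\le\rho_{k,\theta}\,e_k,\label{one}\tag{4.4}\\
&E[e_{k+1}]\le E\Big[\rho\prod_{l=1}^k\rho_{l,\theta}\Big]e_0\le\rho^{k+1}e_0.\label{many}\tag{4.5}
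\end{align}
The bounds \eqref{one} are (4.1), (4.2), (4.13) and (4.14) of \cite{WLQ}. The bound \eqref{many} is (4.3) and (4.15) there, except that these are printed with no expectation around the product. The two forms agree whenever the product is not random. Otherwise the printed form can be false; see Example \ref{ex}. Finally, \eqref{rate} with $\theta=1$ gives (4.16) of \cite{WLQ}, whose left side must read $X^{k+1}$, as the case $k=0$ shows.
\end{remark}

\section{An example}

The sets $\Omega_l$ depend on the run. The following example shows that the product along one run need not bound the mean error over all runs, so the expectation on the right of \eqref{many} cannot be dropped. It plays no part in the proofs above.

\begin{example}\label{ex}
Apply ME-GRBK with $\alpha=1$, $X^0=0$ and $C=AX_*B$, where
\[
A=\begin{pmatrix}20&0&0\\20&1&0\\0&0&3\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&\frac12\end{pmatrix},\qquad
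X_*=\begin{pmatrix}1&0\\0&0\\0&1\end{pmatrix}.
\]
Here $c=1$ and $e_0=2$. The matrix $AA^T$ consists of a $2\times2$ block with determinant $400$ and trace $801$, and the diagonal entry $9$. Hence $\sigma_{\min}^2(A)\ge400/801$ and $\mu>0.12$. We have
\[
(w_1^0,w_2^0,w_3^0)=\Big(1,\frac{400}{401},\frac14\Big),\qquad
\tau_0=\frac12\Big(1+\frac{802.25}{810}\Big)\in(0.995,\,0.996).
\]
Thus $\mathcal H_0=\{1,2\}$. Both residual rows equal $(20,0)$, so each index has probability $\frac12$. Let $u$ and $v$ be the columns of $X_*-X^k$. A step with row $i$ removes from $u$ its component along $A_{i,:}^T$, and from $v$ a quarter of its component along $A_{i,:}^T$.

If $i_0=1$, then $u$ becomes zero and $v=(0,0,1)^T$. From then on only the third residual row is nonzero, and each step multiplies $v$ by $\frac34$. So $\gamma_l=9$ and $\rho_{l,1/2}\le1-\mu/18<149/150$ for all $l\ge1$.

If $i_0=2$, then $u$ becomes $(1,-20,0)^T/401$, of squared norm $1/401$. From then on $u$ lies on one of the two lines in the plane $x_3=0$ which are orthogonal to $A_{1,:}^T$ and to $A_{2,:}^T$. Each step either fixes $u$ or projects it onto the other line, which multiplies $\|u\|_2^2$ by $400/401$.

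Consequently, on the event $i_0=1$ and for all large $k$,
\[
\Big(\rho\prod_{l=1}^k\rho_{l,1/2}\Big)e_0\le2\Big(\frac{149}{150}\Big)^k<\frac1{802}\Big(\frac{400}{401}\Big)^k\le E[e_{k+1}].
\]
\end{example}

\section{Conclusions}

The identity \eqref{square} gives the decrease of the error, the limit of the iteration and the expression of the error through the residual. Together with the comparison of a maximum and a mean, it yields the convergence factors of \cite{WLQ} for ME-GRBK, ME-RGRBK and ME-MWRBK, on every run and from every initial matrix. Together with a telescoping sum, it yields the convergence of ME-BK.

\end{document}
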